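# Sharp bounds on the handicap of copositive positive subdefinite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohan, Neogy and Das [Linear Algebra Appl. 338 (2001) 275] proved that a copositive positive subdefinite matrix $A$ of rank $\geqslant2$ is sufficient, so that its handicap $\hat\kappa$ is finite. We determine how large the handicap can be. If such a matrix has order $n$ and is not positive semidefinite, there is a unique $\rho>1$ with $\operatorname{rank}(A^t+\rho A)<\operatorname{rank}A$. We show that $1+4\hat\kappa\leqslant\rho$, and that the handicap $\hat\kappa^*$ optimized over positive diagonal scalings satisfies $1+4\hat\kappa^*\leqslant\rho^{1-1/n}$. Matrices of rank two show that neither bound can be lowered for any $n\geqslant3$ and $\rho>1$. In particular, $\hat\kappa^*$ is unbounded already in order three. We also give sharp bounds in terms of a projective diameter. Finally, for each fixed rational $\kappa>0$, deciding $\hat\kappa\leqslant\kappa$ and deciding $\hat\kappa^*\leqslant\kappa$ are both co-NP-hard on this class.

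*Keywords:* Positive subdefinite matrix; Sufficient matrix; Handicap; Diagonal scaling; Linear complementarity problem

## 1. Introduction

A real $n\times n$ matrix $A$ is called *positive subdefinite* (PSBD) when $A^tx$ has no two entries of opposite sign for any $x$ with $x^tAx<0$. Positive semidefinite (PSD) matrices, symmetric or not, have this property trivially. The remaining PSBD matrices are called *merely positive subdefinite* (MPSBD). The symmetric case goes back to Martos [11] and the general case to Crouzeix et al. [4].

The linear complementarity problem LCP$(q,A)$ asks for $z\geqslant0$ with $Az+q\geqslant0$ and $z^t(Az+q)=0$. Mohan, Neogy and Das [12] asked which properties of PSD matrices pass to PSBD matrices. Using a result of Gowda [8], they showed that copositive PSBD matrices of rank $\geqslant2$ are sufficient in the sense of [3].

Sufficiency has a quantitative form. Let $h(A)$ be the least $h\geqslant1$ such that

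$$\sum_i\big(x_i(Ax)_i\big)^-\leqslant h\sum_i\big(x_i(Ax)_i\big)^+\qquad\text{for all }x\in\mathbb R^n,\tag{1.1}$$

and let $h^*(A)=\inf h(DA)$, where $D$ ranges over the positive diagonal matrices. The *handicap* of $A$ is $\hat\kappa=(h-1)/4$, and its *optimized handicap* [6] is $\hat\kappa^*=(h^*-1)/4$. The handicap is zero exactly for PSD matrices and finite exactly for sufficient matrices [15]. It governs the iteration bounds of interior point methods [9,10], and the algorithm of [6] replaces it by the optimized handicap.

Thus the theorem of [12] says that $h(A)<\infty$, and we ask how far this conclusion can be improved. We know of no earlier estimate specific to PSBD matrices. For rational sufficient matrices of encoding length $L$, E.-Nagy and Végh [6] proved $h\leqslant2^{O(L)}$. Exponentially large values of $h$ occur in [5], but for triangular matrices, which have $h^*=1$. Large values of $h^*$ occur in [6, Proposition 1.6], but for matrices whose symmetric part has two negative eigenvalues, and these are not PSBD.

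To a copositive MPSBD matrix of rank $\geqslant2$ we attach two numbers, both obtained by linear algebra. The first is the unique $\rho>1$ at which the rank of $A^t+\rho A$ drops. The second, $\sigma$, measures the width of the cone formed by the vectors $Ax\geqslant0$ with $x^tAx<0$. We prove that

$$h(A)\leqslant\left(\frac{1+\sqrt{\rho\sigma}}{\sqrt\rho+\sqrt\sigma}\right)^2,$$

and that equality occurs for every finite $\rho,\sigma>1$. For each order $n\geqslant3$ we obtain the following exact suprema over this class.

| Prescribed value | $\sup h(A)$ | $\sup h^*(A)$ |
|---|---|---|
| $\rho\in(1,\infty)$ | $\rho$ | $\rho^{1-1/n}$ |
| $\sigma\in(1,\infty)$ | $\sigma$ | $\sqrt\sigma$ |

The extremal matrices have rank two, and for them we compute $h(DA)$ for every $D$. In arbitrary rank we show that comparing $h(A)$ or $h^*(A)$ with any fixed rational number greater than $1$ is co-NP-hard, even for nonnegative MPSBD matrices. The closest hardness result is that of Ma, Végh and Vladu [10], who proved that $h$ is hard to approximate on triangular $P$-matrices. Computing $h^*$ is described in [6] as likely to be hard.

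Section 2 collects notation and tools. Section 3 contains the upper bounds, Section 4 the extremal matrices, and Section 5 the hardness theorem.

## 2. Preliminaries

We write $e$ for the vector of ones, $e_i$ for the unit vectors, $I_n$ for the identity matrix, $\|\cdot\|$ for the Euclidean norm and $x\circ y$ for the entrywise product. The positive and negative parts of $x$ are $x^+$ and $x^-$, so $x=x^+-x^-$. A vector is *unisigned* if it is nonnegative or nonpositive. A matrix is *copositive* if $x^tAx\geqslant0$ for all $x\geqslant0$. The Moore–Penrose inverse of $S$ is $S^\dagger$. Throughout, $D=\operatorname{diag}(d)$ with $d>0$.

We use two known theorems.

**Theorem 2.1** ([4]; see [12, Theorems 2.2 and 2.3]). *If $A$ is PSBD and $\operatorname{rank}A\geqslant2$, then $A^t$ is PSBD. If moreover $A$ is MPSBD, then $A+A^t$ has exactly one negative eigenvalue, and $(A+A^t)z=0$ holds only when $Az=A^tz=0$.*

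**Theorem 2.2** [12, Theorem 3.6]. *A copositive PSBD matrix of rank $\geqslant2$ is sufficient. In particular, its principal minors are nonnegative* [3].

The next three lemmas are standard. The second is a case of the decomposition into elementary vectors [14].

**Lemma 2.1.** *Let $S$ be symmetric with exactly one negative eigenvalue, and let $f\neq0$ lie in its range. There is an $x$ with $f^tx=0$ and $x^tSx<0$ if and only if $f^tS^\dagger f>0$.*

**Proof.** Modulo the kernel, choose coordinates in which $x^tSx=\|x'\|^2-x_0^2$. Both conditions then read $\|f'\|>|f_0|$. □

**Lemma 2.2.** *Let $p$ belong to a subspace $V\subseteq\mathbb R^n$ of codimension at most two. Then $p$ is a finite sum of vectors $p'\in V$, each with at most three nonzero entries, such that $p'_ip_i>0$ whenever $p_i'\neq0$.*

**Proof.** The vectors of $V$ that satisfy the sign condition form a pointed polyhedral cone containing $p$. Its extreme rays have at most three nonzero entries. □

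**Lemma 2.3.** *Let $p\neq0$, $m>0$ and $m^tp\geqslant0$. Then*

$$d^tp^-\leqslant\Big(\max_{p_ip_j\neq0}\frac{d_im_j}{d_jm_i}\Big)\,d^tp^+.$$

**Proof.** Take maxima over the support of $p$. Then $d^tp^-\leqslant\max(d_i/m_i)\,m^tp^-$ and $m^tp^-\leqslant m^tp^+\leqslant\max(m_j/d_j)\,d^tp^+$. □

The following observation limits what scaling can achieve.

**Lemma 2.4.** *Suppose that $Az=A^tz=0$, where $z$ has exactly three nonzero entries $z_i,z_j,z_k$, and that rows $i$ and $j$ of $A$ are linearly independent. Then $e_j-e_i$ is a limit of vectors of the form $x\circ Ax$. Hence $h(DA)\geqslant d_i/d_j$ for every $D$.*

**Proof.** Choose $x$ so that $y=Ax$ satisfies $z_iy_i=-1$ and $z_jy_j=1$. Since $z^ty=0$, we get $y_k=0$, so $z\circ y=e_j-e_i$. The vector $x'=t^{-1}x+tz$ satisfies $x'\circ Ax'=t^{-2}x\circ y+z\circ y$. Let $t\to\infty$. □

## 3. Copositive MPSBD matrices

We begin with a normal form.

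**Lemma 3.1.** *Let $A$ be a copositive MPSBD matrix of rank $\geqslant2$.*

(i) *We have $\ker A=\ker A^t$, and there is exactly one $\rho=\rho(A)>1$ with $\operatorname{rank}(A^t+\rho A)<\operatorname{rank}A$.*

(ii) *There are vectors $u,v$ with $Au=-\rho A^tu$ and $A^tv=-\rho Av$, and a subspace $W$, such that each $x$ is uniquely $\alpha u+\beta v+w$ with $w\in W$, and*

$$x^tAv=\alpha,\qquad x^tAu=-\rho\beta,\qquad x^tAx=w^tAw-(\rho-1)\alpha\beta,\qquad w^tAw\geqslant0.\tag{3.1}$$

(iii) *These vectors can be chosen so that $Ax\geqslant0$ on the open convex cone*

$$\Omega=\{x:\ \alpha>0,\ \beta>0,\ w^tAw<(\rho-1)\alpha\beta\}.$$

*Moreover, $x^tAx<0$ if and only if $x\in\Omega\cup-\Omega$.*

**Proof.** Suppose $A^tz=0$ and $Az\neq0$. If $x^tAz\neq0$, then $(x+tz)^tA(x+tz)=x^tAx+t\,x^tAz$ is negative for some $t$. So $A^tx=A^t(x+tz)$ is unisigned. By continuity, every vector in the range of $A^t$ is unisigned. This is impossible, because a subspace of dimension $\geqslant2$ contains a nonzero vector orthogonal to $e$. Hence $\ker A^t\subseteq\ker A$, and the two kernels are equal by dimension.

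Let $B$ be the restriction of $A$ to the invariant subspace $(\ker A)^\perp$, written in an orthonormal basis. Its determinant is nonzero and equals the sum of the principal minors of $A$ of order $\operatorname{rank}A$. So $\det B>0$ by Theorem 2.2, while $\det(B^t+B)<0$ by Theorem 2.1. Therefore $\det(B^t+\rho B)=0$ for some $\rho>1$.

Choose nonzero $u,v\in(\ker A)^\perp$ with $Au=-\rho A^tu$ and $A^tv=-\rho Av$. These equations give $u^tAu=v^tAv=0$. The two vectors are independent, since otherwise $Av=\rho^2Av$. A nonsingular quadratic form with one negative eigenvalue cannot vanish on a plane, so

$$u^t(A+A^t)v=(1-\rho)u^tAv\neq0.$$

Normalize so that $u^tAv=1$. Then $v^tAu=-\rho$.

The subspace $W=\{w:w^tAu=w^tAv=0\}$ is a complement of $\operatorname{span}\{u,v\}$, and its elements also satisfy $u^tAw=v^tAw=0$. This gives the three equations in (3.1). If $w^tAw<0$ for some $w\in W$, the form would be negative definite on $\operatorname{span}\{u+v,w\}$, contrary to Theorem 2.1. This proves (ii).

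The last assertion of (iii) follows from (3.1). The cone $\Omega$ is convex because $\sqrt{w^tAw}$ is a seminorm on $W$ and $\sqrt{\alpha\beta}$ is concave. Since $A^t$ is PSBD, $Ax$ is unisigned and nonzero on $\Omega$. Its sign is constant by connectedness. Replacing $(u,v)$ by $(-u,-v)$ if necessary gives (iii).

It remains to prove that $\rho$ is unique. Let $(A^t+tA)x=0$ with $t>1$ and $t\neq\rho$. Multiplying by $v^t$ and by $u^t$ gives $\alpha(1-t\rho)=0$ and $\beta(t-\rho)=0$, so $x\in W$. Multiplying by $x^t$ gives $x^tAx=0$. As the form is nonnegative on $W$, the vector $(A+A^t)x$ is orthogonal to $W$. It is also orthogonal to $u$ and $v$, so it vanishes. Hence $x\in\ker A$ by Theorem 2.1. □

For nonsingular $A$, the number $-\rho$ is the only real eigenvalue of $A^{-1}A^t$ below $-1$.

By (i), a row of $A$ vanishes exactly when the corresponding column does. Deleting both changes none of $h$, $h^*$ and $\rho$. We therefore let $\mathscr M_n$ denote the class of copositive MPSBD matrices of order $n$ and rank $\geqslant2$ **with no zero row**.

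Let $A\in\mathscr M_n$. Since $\Omega$ is open, $Ax>0$ on $\Omega$. The closure $\overline\Omega$ is described by the corresponding weak inequalities. It contains $u$ and $v$, and $u+v\in\Omega$. So the ratios $(Av)_i/(Au)_i$ are defined in $[0,\infty]$. We call $A$ *ordered* if they are nondecreasing in $i$. This can always be arranged by a principal rearrangement. Define

$$\sigma_{ij}=\sup_{x,z\in\Omega}\frac{(Ax)_i(Az)_j}{(Ax)_j(Az)_i}\in[1,\infty],\qquad \sigma=\sigma(A)=\max_{i,j}\sigma_{ij}.$$

Thus $\log\sigma$ is the projective diameter of $A\Omega$ in the sense of Birkhoff [1]. It has a closed form.

**Lemma 3.2.** *Let $A\in\mathscr M_n$ and $G=(g_{ij})=-A(A+A^t)^\dagger A^t$. Then $g_{ii}\geqslant0$ for all $i$, and $\sigma<\infty$ if and only if all $g_{ii}>0$. In that case, with $c_{ij}=g_{ij}/\sqrt{g_{ii}g_{jj}}$, we have $\sigma_{ij}=\big(c_{ij}+\sqrt{c_{ij}^2-1}\big)^2$ and*

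$$\frac{(Ax)_i}{\sqrt{g_{ii}}}\leqslant\sqrt\sigma\,\frac{(Ax)_j}{\sqrt{g_{jj}}}\qquad\text{for all }x\in\overline\Omega.\tag{3.2}$$

**Proof.** The matrices $A^t$ and $A+A^t$ have the same range. Lemma 2.1 with $f=A^te_i$ gives $g_{ii}\geqslant0$.

Suppose rows $i$ and $j$ are not proportional. By the same lemma with $f=A^t(e_i-te_j)$, the set of values of $(Ax)_i/(Ax)_j$ on $\Omega$ is

$$\{t:\ g_{ii}-2tg_{ij}+t^2g_{jj}<0\}.$$

This set is nonempty and consists of positive numbers. If $g_{jj}=0$, it is unbounded and $\sigma_{ij}=\infty$. Since the rank is at least two, every $j$ has such a partner $i$.

If $g_{ii},g_{jj}>0$, the set is the interval with endpoints $\sqrt{g_{ii}/g_{jj}}\,\big(c_{ij}+\sqrt{c_{ij}^2-1}\big)^{\pm1}$, which gives both formulas. For proportional rows, $c_{ij}=1$ and the ratio is constantly $\sqrt{g_{ii}/g_{jj}}$. □

For $\rho>1$ and $s\geqslant1$ put

$$\Phi(\rho,s)=\left(\frac{1+\sqrt{\rho s}}{\sqrt\rho+\sqrt s}\right)^2,\qquad\Phi(\rho,\infty)=\rho.$$

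This function is nondecreasing in each argument and lies between $1$ and $\min\{\rho,s\}$. For an ordered $A\in\mathscr M_n$ define

$$f_{ij}=\begin{cases}\Phi(\rho,\sigma_{ij})&\text{if }i<j,\\ 1&\text{if }i\geqslant j.\end{cases}$$

The main estimate treats all scalings at once.

**Theorem 3.1.** *If $A\in\mathscr M_n$ is ordered, then for every $D$,*

$$h(DA)\leqslant\max_{i,j}\ f_{ij}\,\frac{d_i}{d_j}.\tag{3.3}$$

**Proof.** Let $H$ be the right side of (3.3). Fix $x$ and put $y=Ax$ and $p=x\circ y$. We must show that $d^tp^-\leqslant H\,d^tp^+$. If $x^tAx\geqslant0$, this follows from Lemma 2.3 with $m=e$. So we may assume that $x=\alpha u+\beta v+w\in\Omega$.

*Step 1. A family of multipliers.* Put

$$\tau=\alpha\beta-\frac{w^tAw}{\rho-1}\in(0,\alpha\beta],\qquad u'=\frac\tau\beta\,u,\qquad v'=\frac\tau\alpha\,v.$$

The vectors $u'$, $v'$, $x-u'$ and $x-v'$ all lie in $\overline\Omega$. By (3.1),

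$$x^tAx=-(\rho-1)\tau,\qquad x^tAv'=x^tA(x-u')=\tau.$$

For $\theta\in[0,1]$ let $z=\theta v'+(1-\theta)(x-u')$. Both $z$ and $x-z=\theta(x-v')+(1-\theta)u'$ lie in $\overline\Omega$. Hence

$$\mu_l=\frac{(Az)_l}{y_l}\in[0,1],\qquad m_l(\theta)=1+(\rho-1)\mu_l\in[1,\rho].$$

The vector $m(\theta)$ is affine in $\theta$, and

$$m(\theta)^tp=x^tAx+(\rho-1)x^tAz=0.\tag{3.4}$$

*Step 2. For all $\theta,i,j$ we have $m_j\leqslant\Phi(\rho,\sigma_{ij})\,m_i$.* The computation is the one behind the sharp form of Birkhoff's contraction theorem [2, Theorem 2.6]. The claim is clear if $s=\sigma_{ij}$ is infinite. Otherwise, the definition of $\sigma_{ij}$, extended by continuity to $z$ and $x-z$, gives

$$\mu_j(1-\mu_i)\leqslant s\,\mu_i(1-\mu_j).$$

If $\mu_i\in\{0,1\}$, then $\mu_j\leqslant\mu_i$ and we are done. If not, put $t=\mu_i/(1-\mu_i)$. Then $\mu_j\leqslant st/(1+st)$. With $T=\rho st+1/t$ we get

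$$\frac{m_j}{m_i}\leqslant\frac{(1+\rho st)(1+t)}{(1+st)(1+\rho t)}=\frac{T+1+\rho s}{T+\rho+s}\leqslant\Phi(\rho,s).\tag{3.5}$$

The last step uses $1+\rho s\geqslant\rho+s$ and $T\geqslant2\sqrt{\rho s}$. It is an equality when $t=1/\sqrt{\rho s}$.

*Step 3. For each $j$ there is a $\theta$ such that $m_i\leqslant m_j\leqslant m_k$ whenever $i\leqslant j\leqslant k$.* We have

$$\mu_l-(1-\theta)=\frac{\theta(Av')_l-(1-\theta)(Au')_l}{y_l}.$$

Take $\theta=(Au')_j/(Au'+Av')_j$. The numerator becomes a positive multiple of $(Au)_j(Av)_l-(Av)_j(Au)_l$. As $A$ is ordered, this is nonpositive for $l<j$, zero for $l=j$ and nonnegative for $l>j$.

*Step 4. Reduction to three coordinates.* By (3.4), $p$ lies in the subspace orthogonal to $m(0)$ and $m(1)$. Decompose $p$ by Lemma 2.2. Each summand $p'$ is orthogonal to every $m(\theta)$ and is supported on some indices $i\leqslant j\leqslant k$. Choose $\theta$ for the middle index $j$ as in Step 3. Steps 2 and 3 then give $m_{l'}/m_l\leqslant f_{ll'}$ for all $l,l'$ in the support of $p'$. By Lemma 2.3,

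$$d^t(p')^-\leqslant H\,d^t(p')^+.$$

The positive parts of the summands add up to $p^+$, and the negative parts add up to $p^-$. Summing these inequalities completes the proof. □

For an ordered $A\in\mathscr M_n$ define

$$\gamma(A)=\max_{k\geqslant1}\ \max_{i_1<\cdots<i_k}\big(f_{i_1i_2}f_{i_2i_3}\cdots f_{i_{k-1}i_k}\big)^{1/k}.$$

The product has $k-1$ factors, while the root has order $k$. The next lemma is an instance of the classical relation between diagonal scaling and cyclic products [7].

**Lemma 3.3.** *The minimum over $D$ of the right side of (3.3) is $\gamma(A)$.*

**Proof.** Multiply the numbers $f_{ij}d_i/d_j$ around the cycle $i_1,\ldots,i_k,i_1$. Since $f_{i_ki_1}=1$, this shows that the right side is at least $\gamma$.

Conversely, a closed walk on $\{1,\ldots,n\}$ splits into increasing chains, each followed by one step with $f_{ij}=1$. So the product of the weights $f_{ij}/\gamma$ along any closed walk is at most $1$. Let $d_j$ be the largest product of these weights along a walk ending at $j$, the empty walk included. Then $f_{ij}d_i\leqslant\gamma d_j$ for all $i,j$. □

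**Theorem 3.2.** *Every $A\in\mathscr M_n$ satisfies*

(i) $h(A)\leqslant\Phi(\rho,\sigma)\leqslant\min\{\rho,\sigma\}$,

(ii) $h^*(A)\leqslant\Phi(\rho,\sigma)^{1-1/n}\leqslant\rho^{1-1/n}$,

(iii) $h^*(A)\leqslant\sqrt\sigma$.

**Proof.** We may assume that $A$ is ordered. In Theorem 3.1, the choice $d=e$ gives (i), and the choice $d_i=\Phi(\rho,\sigma)^{i/n}$ gives (ii).

For (iii), let $\sigma<\infty$ and put $d_i=(Av)_i/\sqrt{g_{ii}}$. Since $Av$ is nonnegative and nonzero, (3.2) shows that $d>0$ and $d_i/d_j\leqslant\sqrt\sigma$. So Lemma 2.3 with $m=e$ handles the vectors $x$ with $x^tAx\geqslant0$.

For $x\in\Omega$ take $m_i=(Av)_i/(Ax)_i$. Then $m^t(x\circ Ax)=x^tAv>0$ and $d_i/m_i=(Ax)_i/\sqrt{g_{ii}}$. Lemma 2.3 and (3.2) now give $h(DA)\leqslant\sqrt\sigma$. □

## 4. MPSBD matrices of rank two

We next show that these bounds cannot be improved. For $\rho>1$ and $0<b_1<\cdots<b_n$, where $n\geqslant2$, let

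$$A(\rho,b)=\rho\,eb^t-be^t,\qquad\text{that is,}\qquad a_{ij}=\rho b_j-b_i.$$

The nonzero block of the matrix in [12, Example 3.5] is the case $\rho=3$, $b=(1,2)^t$. In order two the handicap can also be read from the formula in [16].

**Theorem 4.1.** *The matrix $A=A(\rho,b)$ is an ordered member of $\mathscr M_n$, with $\rho(A)=\rho$ and $\sigma_{ij}=b_j/b_i$ for $i<j$. It satisfies $h(A)=\Phi(\rho,b_n/b_1)$. If $n\geqslant3$, then equality holds in (3.3) for every $D$, and $h^*(A)=\gamma(A)$.*

**Proof.** The matrix has rank two and a positive diagonal, and

$$x^tAx=(\rho-1)(e^tx)(b^tx),\qquad A^tx=\rho(e^tx)\,b-(b^tx)\,e.$$

Hence $A\in\mathscr M_n$. Since $A^t+\rho A=(\rho^2-1)eb^t$, we have $\rho(A)=\rho$, $b^tv=0$ and $e^tu=0$. So $Av$ and $Au$ are positive multiples of $b$ and $e$, and $A$ is ordered.

Here $\Omega=\{x:e^tx<0<b^tx\}$ and $(Ax)_l=\rho\,b^tx-b_l\,e^tx$. For $i<j$, the ratio $(Ax)_j/(Ax)_i$ therefore runs over the interval $(1,b_j/b_i)$. Thus $\sigma_{ij}=b_j/b_i$.

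Fix $i<j$ and put $\tau=(\rho b_ib_j)^{-1/2}$. Let $x$ be the vector supported on $\{i,j\}$ with $b^tx=1$ and $e^tx=-\rho\tau$, and let $p=x\circ Ax$. Then $(Ax)_l=\rho(1+\tau b_l)$ and $\sum_lx_l(1+\rho\tau b_l)=0$. Hence

$$m_ip_i+m_jp_j=0,\qquad\text{where}\quad m_l=\frac{1+\rho\tau b_l}{1+\tau b_l}.$$

The equality case of (3.5), with $t=\tau b_i$ and $s=b_j/b_i$, gives $m_j/m_i=f_{ij}>1$. Since $p_i+p_j=x^tAx<0$, it follows that $p_j>0$ and $p_i=-f_{ij}p_j$. Therefore $h(DA)\geqslant f_{ij}d_i/d_j$. Together with Theorem 3.2(i), this gives the value of $h(A)$.

Now let $n\geqslant3$ and $i\neq j$, and pick a third index $k$. There is a $z\neq0$ supported on $\{i,j,k\}$ with $e^tz=b^tz=0$. Because the $b_l$ are distinct, all three of these entries are nonzero, and rows $i$ and $j$ of $A$ are independent. Lemma 2.4 gives $h(DA)\geqslant d_i/d_j$. So equality holds in (3.3), and Lemma 3.3 gives $h^*(A)=\gamma(A)$. □

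**Corollary 4.1.** *Let $n\geqslant3$ and $\rho,\sigma\in(1,\infty)$. With $A$ ranging over $\mathscr M_n$:*

(i) *if $\rho(A)=\rho$ and $\sigma(A)=\sigma$ are prescribed, the maximum of $h(A)$ is $\Phi(\rho,\sigma)$;*

(ii) *if only $\rho(A)=\rho$ is prescribed, then $\sup h(A)=\rho$ and $\sup h^*(A)=\rho^{1-1/n}$;*

(iii) *if only $\sigma(A)=\sigma$ is prescribed, then $\sup h(A)=\sigma$ and $\sup h^*(A)=\sqrt\sigma$.*

**Proof.** The upper bounds are in Theorem 3.2. For (i), apply Theorem 4.1 with $b_n/b_1=\sigma$.

For (ii), take $b_i=s^i$ with $s>1$. Then $h\geqslant\Phi(\rho,s)$, and the chain $1<2<\cdots<n$ gives $h^*\geqslant\Phi(\rho,s)^{1-1/n}$. Let $s\to\infty$.

For (iii), take $b_n/b_1=\sigma$. Then $h=\Phi(\rho,\sigma)$, and the chain $1<n$ gives $h^*\geqslant\Phi(\rho,\sigma)^{1/2}$. Let $\rho\to\infty$. □

The following example shows that the conclusion of Theorem 2.2 cannot be strengthened to a handicap bound depending only on the order, even after scaling.

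**Example 4.1.** Let $r\geqslant2$ be an integer, $\rho=r$ and $b=(1,r,r^2)^t$. Dividing $A(\rho,b)$ by $r-1$ gives the copositive PSBD matrix

$$A=\begin{bmatrix}1&r+1&r^2+r+1\\0&r&r^2+r\\-r&0&r^2\end{bmatrix}.$$

Here $f_{12}=f_{23}=(r+1)^2/(4r)$, so

$$\left(\frac{(r+1)^2}{4r}\right)^{2/3}\leqslant h^*(A)\leqslant r^{2/3}.$$

No positive diagonal scaling makes $A$ PSD, and its optimized handicap is exponential in its encoding length.

**Remark 4.1.** Order three is the smallest possible. A matrix $A\in\mathscr M_2$ has a nonnegative diagonal and a positive determinant. If $a_{12}a_{21}\neq0$, choose $d_1|a_{12}|=d_2|a_{21}|$. Then $DA$ is symmetric or has a diagonal symmetric part, and so it is PSD. If $a_{12}a_{21}=0$, the diagonal is positive, and it suffices to multiply the row containing the nonzero off-diagonal entry by a small number. Thus $h^*=1$ on $\mathscr M_2$.

**Remark 4.2.** The exponent $1-1/n$ is also sharp for $P$-matrices, that is, matrices with positive principal minors. Let $n\geqslant3$, $A=A(\rho,b)$ and $A_\varepsilon=A+\varepsilon I_n$ with $\varepsilon>0$. This is a copositive $P$-matrix. If $x^tA_\varepsilon x<0$, then $\pi=-(e^tx)(b^tx)>0$, and

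$$\varepsilon|x_l|<\sqrt{\varepsilon\rho\pi},\qquad |(A^tx)_l|\geqslant2\sqrt{\rho b_l\pi}.$$

So $A_\varepsilon\in\mathscr M_n$ for small $\varepsilon$. Restricting to the invariant plane $\operatorname{span}\{e,b\}$ shows that $\rho(A_\varepsilon)\to\rho$ as $\varepsilon\to0$.

Suppose that $h(D_\varepsilon A_\varepsilon)\leqslant H$ along a sequence $\varepsilon\to0$. After normalizing and passing to a subsequence, the diagonals of $D_\varepsilon$ converge to a nonzero $d\geqslant0$. Then $d^tp^-\leqslant H\,d^tp^+$ for every $p=x\circ Ax$. Lemma 2.4 gives $d_i\leqslant Hd_j$ for all $i,j$, so $d>0$ and $h^*(A)\leqslant H$. Hence $\liminf_{\varepsilon\to0} h^*(A_\varepsilon)\geqslant h^*(A)$.

## 5. Nonnegative MPSBD matrices of arbitrary rank

One may ask whether the exact formulas of Theorem 4.1 have efficiently testable analogues in all ranks. Unless P $=$ NP, they do not. We reduce from testing whether a rational symmetric matrix is copositive, which is co-NP-complete [13].

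**Lemma 5.1.** *Fix a rational $\lambda>1$. From a rational symmetric matrix $Q$ of order $k$ one can construct in polynomial time a nonnegative rational $A\in\mathscr M_{2k}$ with the following properties, where $I=\{1,\ldots,k\}$ and $J=\{k+1,\ldots,2k\}$.*

(a) *Rows $i$ and $j$ are linearly independent for all $i\in I$, $j\in J$.*

(b) *If $x\in\Omega$, then $(Ax)_j\leqslant5(Ax)_i$ for all $i\in I$, $j\in J$.*

(c) *If $Q$ is copositive and $x\in\Omega$, then $m^t(x\circ Ax)\geqslant0$ for some $m$ with $m_i=1$ on $I$ and $\sqrt\lambda\leqslant m_j\leqslant\lambda$ on $J$.*

(d) *If $Q$ is not copositive, then some $p=x\circ Ax$ is nonpositive on $I$, is nonnegative on $J$, and satisfies $e^tp^->\lambda\,e^tp^+>0$.*

**Proof.** Put $c=2/(\lambda+1)$ and $\omega=(\lambda-1)^2/(\lambda+1)^2$. Fix a rational $\varepsilon>0$ with

$$\sqrt\varepsilon\leqslant\frac{1-\lambda^{-1/2}}{4\lambda}.\tag{5.1}$$

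Multiply $Q$ by a positive rational so that its absolute row sums, and hence its spectral norm, are at most $\omega/2$. With $E$ the $k\times k$ matrix of ones, let

$$N=\begin{bmatrix}I_k&cI_k\\cI_k&(I_k+Q)/\lambda\end{bmatrix},\qquad A=\begin{bmatrix}E&2E\\0&E/\lambda\end{bmatrix}+\varepsilon N.$$

Then $A$ is nonnegative with a positive diagonal. For $i\in I$ and $j\in J$ we have $a_{ii}a_{jj}\geqslant1/\lambda>3\varepsilon\geqslant a_{ij}a_{ji}$. This proves (a), and shows that $\operatorname{rank}A\geqslant2$.

Write $x=(-\xi,\eta)$, $X=e^t\xi$, $Y=e^t\eta$, $y=Ax$ and $p=x\circ y$. Expanding gives

$$x^tNx=\|\xi-c\eta\|^2+\frac{\omega\|\eta\|^2+\eta^tQ\eta}{\lambda}\geqslant\frac{\omega}{2\lambda}\|\eta\|^2,\tag{5.2}$$

$$x^tAx=(X-Y)^2-(1-1/\lambda)Y^2+\varepsilon\,x^tNx,\tag{5.3}$$

$$\sum_{i\in I}p_i+\lambda\sum_{j\in J}p_j=(X-Y)^2+\varepsilon\|\xi-\eta\|^2+\varepsilon\,\eta^tQ\eta.\tag{5.4}$$

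Thus $N$ is symmetric and PSD. Its diagonal entries are at most $1$, because $1+\omega/2\leqslant\lambda$. For $\xi=\eta=e_1$, (5.3) gives $x^tAx\leqslant-(1-1/\lambda)+2\varepsilon<0$. So $A$ is not PSD.

Suppose $x^tAx<0$. By (5.3), $Y\neq0$, and we scale $x$ so that $Y=1$. Then

$$|X-1|<\sqrt{1-1/\lambda}\leqslant1-\frac1{2\lambda},\qquad\varepsilon\,x^tNx<1.$$

The Cauchy–Schwarz inequality for $N$ gives $\varepsilon|(Nx)_l|<\sqrt\varepsilon\leqslant1/(4\lambda)$ for all $l$. Since $y_i=2-X+\varepsilon(Nx)_i$ on $I$ and $y_j=1/\lambda+\varepsilon(Nx)_j$ on $J$, we obtain

$$y_i>\frac1{4\lambda}\quad(i\in I),\qquad\frac3{4\lambda}<y_j<\frac5{4\lambda}\quad(j\in J).\tag{5.5}$$

Hence $A^t$ is PSBD, and so is $A$ by Theorem 2.1. This proves that $A\in\mathscr M_{2k}$ and that (b) holds.

For (c), keep the normalization $Y=1$. For $j\in J$, let $m_j=\lambda$ if $x_j\geqslant0$ and $m_j=\sqrt\lambda$ otherwise. By (5.4) and (5.5),

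$$m^tp\geqslant\varepsilon\,\eta^tQ\eta+\tfrac34(1-\lambda^{-1/2})\,e^t\eta^-.$$

Copositivity of $Q$ gives $\eta^tQ\eta\geqslant-2(\eta^+)^tQ\eta^-\geqslant-\omega\|\eta\|\,e^t\eta^-$. By (5.2) and (5.1),

$$\varepsilon\omega\|\eta\|\leqslant\sqrt{2\lambda\varepsilon}\leqslant\tfrac34(1-\lambda^{-1/2}).$$

Therefore $m^tp\geqslant0$.

For (d), take $\xi=\eta\geqslant0$ with $e^t\eta=1$ and $\eta^tQ\eta<0$. The entries of $N$ have absolute value at most $1$, so every entry of $y$ is at least $1/\lambda-2\varepsilon>0$. Hence $p$ has the stated signs and $p^+\neq0$. The right side of (5.4) is negative, which gives the remaining inequality. □

**Theorem 5.1.** *Fix a rational $H>1$. Deciding whether $h(A)\leqslant H$ and deciding whether $h^*(A)\leqslant H$ are both co-NP-hard, even when $A$ is known to be a nonnegative rational MPSBD matrix of rank $\geqslant2$.*

**Proof.** For the first problem, apply Lemma 5.1 with $\lambda=H$. If $Q$ is copositive, use Lemma 2.3 with $d=e$, taking $m$ from (c) when $x\in\Omega$ and $m=e$ when $x^tAx\geqslant0$. This gives $h(A)\leqslant H$. If $Q$ is not copositive, (d) gives $h(A)>H$.

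For the second problem, apply Lemma 5.1 with $\lambda=H^2$, and put $\delta=(H-1)/(5\lambda)$. Form $T$ by appending to $I_{2k}$ one row $(e_i+\delta e_j)^t$, indexed by $(i,j)$, for each $i\in I$ and $j\in J$. Let $\hat A=TAT^t$. Since $T\geqslant0$, this matrix is nonnegative and PSBD. It contains $A$ as a principal submatrix, so it is MPSBD of rank $\geqslant2$.

*Case 1. $Q$ is copositive.* Let $d_l=H$ for $l\in J$ and $d_l=1$ for every other index. We claim that $h(D\hat A)\leqslant H$. Vectors $\hat x$ with $\hat x^t\hat A\hat x\geqslant0$ are handled by Lemma 2.3 with $m=e$.

Otherwise, we may assume that $x=T^t\hat x\in\Omega$. Put $y=Ax$, take $m$ from (c), and define

$$\hat m_l=\frac{(T(m\circ y))_l}{(Ty)_l}.$$

Then $\hat m^t(\hat x\circ\hat A\hat x)=x^t(m\circ y)\geqslant0$. On $I\cup J$ we have $\hat m=m$. By (b),

$$1\leqslant\hat m_{(i,j)}=\frac{y_i+\delta m_jy_j}{y_i+\delta y_j}\leqslant1+5\delta\lambda=H.$$

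Thus $\hat m_l/d_l\in[1,H]$ for every index $l$, and Lemma 2.3 proves the claim.

*Case 2. $Q$ is not copositive.* Let $D$ be arbitrary and put $R=\max_{j\in J}d_j/\min_{i\in I}d_i$. For $i\in I$ and $j\in J$, the vector $z=e_i+\delta e_j-e_{(i,j)}$ satisfies $T^tz=0$. So (a) and Lemma 2.4 give $h(D\hat A)\geqslant R$.

The vector $x$ of (d), extended by zeros, gives $h(D\hat A)\geqslant R^{-1}\,e^tp^-/e^tp^+$. Multiplying the two inequalities and taking the infimum over $D$, we obtain

$$h^*(\hat A)^2\geqslant\frac{e^tp^-}{e^tp^+}>H^2.$$

Hence $h^*(\hat A)\leqslant H$ if and only if $Q$ is copositive. □

**Remark 5.1.** Theorem 5.1 concerns exact comparison and does not assert hardness of approximation within a constant factor. The lower bounds of Sections 4 and 5 concern the handicap itself, and they do not imply that LCP$(q,A)$ is hard to solve for these matrices.
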